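# Approximating Online Mixed-Criticality Schedulability for Any Number of Levels: A Constant Factor for Implicit Deadlines and a Tight Bound for EDF-VD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical platforms host functions that are certified to different levels of assurance. Demand-based tests for such platforms accept fewer task systems as the number $M$ of criticality levels grows, and the cause could lie in the tests, in the scheduler, or in the task systems themselves. We separate these causes in the worst case for sporadic tasks on a preemptive uniprocessor. Our benchmark is the least speed at which some deterministic online scheduler is correct. For implicit deadlines, we approximate this speed in polynomial time within a constant factor independent of $M$, and we construct a scheduler that attains the computed speed. For constrained deadlines, we obtain a factor $O(\log\log M)$ in polynomial time from a demand bound function that spans all mode switches. In contrast, Earliest Deadline First with Virtual Deadlines (EDF-VD), with the best per-task and per-mode virtual deadlines, has worst-case factor $\Theta(\sqrt M)$ in both settings. The existing single-mode and multi-mode demand tests lose a factor $\Omega(M)$. The constants in our upper bounds are large.

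## 1. Introduction

A real-time system must produce its results by given deadlines, and certifying this requires bounds on execution times. The more critical a function is, the more conservative its bound must be. In the mixed-criticality (MC) model of Vestal [1], each task therefore has one budget for every level up to its own criticality. When a job overruns a budget, the system switches to a higher mode and may abandon the less critical tasks.

A standard scheduler for this model is EDF-VD, which shortens the deadlines of critical tasks in the lower modes. For implicit deadlines, Baruah et al. [2] proved that its speedup factor is $4/3$ for two levels, and they computed increasing bounds for up to 13 levels. Ekberg and Yi [3] allowed a separate virtual deadline for every task and mode, and analyzed each mode with its own demand bound function (dbf). Easwaran [4] analyzed both modes of a dual-criticality system together. Gu and Easwaran [5] extended that analysis to $M$ levels by considering two consecutive modes at a time.

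Gu and Easwaran point out two obstacles. First, enumerating all the mode-switch instants takes time exponential in $M$. Second, their acceptance ratios still fall as $M$ grows. They suggest that there may be too little room for the virtual deadlines, but without a feasibility test they cannot exclude that the rejected systems are unschedulable. This raises the question of whether *any* efficient test has a loss that does not grow with the number of levels.

Following Agrawal and Baruah [6], we measure loss against the best online scheduler for the given task system. Let $\mathrm{OPT}$ be the speed that this scheduler needs.

**Contribution:** We prove the following for sporadic tasks on one preemptive processor, with $M$ part of the input.

- For implicit deadlines, a polynomial-time algorithm constructs a scheduler that is correct at speed $O(1)\cdot\mathrm{OPT}$ (Theorem 2). This answers the question for that model.
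- For constrained deadlines, a polynomial-time algorithm achieves $O(\log\log M)\cdot\mathrm{OPT}$ (Theorem 1). It accounts for all mode-switch instants without enumerating them.
- For constrained deadlines, closed-form virtual deadlines make EDF-VD correct at speed $O(\sqrt M)\cdot\mathrm{OPT}$ (Theorem 3). No assignment improves this order, even for implicit deadlines and exact analysis (Theorem 4). The tests of [3, 5] lose $\Omega(M)$ under every assignment (Proposition 1).

These results concern growth in $M$. We have not optimized the constants, and they do not improve the known bounds for small $M$.

**Other Related Work:** For general $M$, the best published guarantee we know is the $\Theta(M/\log M)$ speedup of the OCBP algorithm for finite job sets, measured against a clairvoyant scheduler [7]. Exact schedulability is strongly NP-hard already for two levels [6, 7]. Zhang et al. [8] also analyze EDF-VD across modes. Picard et al. [9] test a given dual-criticality scheduler exactly by exploring a state space that can be exponential.

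We borrow several ideas. Our dbf charges each job the budget of the mode in which it is released, as in dual-criticality semi-clairvoyant analysis [10, 11]. We maximize it by a random dissection of the kind that Grandoni and Rothvoss used for the highway problem [12]. Safety games for online scheduling appear in [13], and we derandomize by conditional expectations [14]. The main new step is to compress an arbitrary online scheduler into a game of polynomial size.

Section 2 gives the model, and Section 3 examines the existing tests. Sections 4 and 5 treat constrained and implicit deadlines. Section 6 studies virtual deadlines. The longer proofs are in the Appendix.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A task system $\tau$ has $n$ tasks $\tau_i=(T_i,C_i,D_i,L_i)$, where:

- $T_i\in\mathbb Z^+$ is the minimum separation between releases;
- $D_i\in\mathbb Z^+$ is the relative deadline;
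- $L_i\in\mathbb Z^+$ is the criticality level, and $M=\max_i L_i$;
- $0<C_i^1\le\dots\le C_i^{L_i}$ are rational budgets, all listed in the input.

Deadlines are always *constrained*, meaning $D_i\le T_i$. They are *implicit* if $D_i=T_i$ for all $i$. A job released at $r$ has the *window* $[r,r+D_i]$.

A *behavior* fixes nonnegative real release times that respect the separations, and gives each job a requirement in $(0,C_i^{L_i}]$. Its *level* is the least $m$ such that every job requires at most $C_i^{\min(m,L_i)}$.

An *online scheduler* is deterministic and knows $\tau$. It learns of releases and completions only when they occur. It may idle, preempt, or share the processor among jobs.

**Definition 1.** An online scheduler is *correct at speed $s$* if, on a processor of speed $s$, every job meets its deadline in every behavior whose level is at most the job's criticality. $\mathrm{OPT}$ is the infimum of the speeds at which a correct online scheduler exists.

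Scaling all budgets and the speed by a common factor preserves correctness. We use this to normalize.

### 2.2 Mode Switch

Our schedulers keep a *mode*, initially 1. Whenever a job has received $C_i^m$ in mode $m$ without completing, the mode rises to $m+1$. This may happen several times at one instant. Jobs whose criticality is below the mode are dropped. A released job is *pending* until it completes or is dropped.

In mode $m$, a job with $L_i\ge m$ has received at most $C_i^m$, and strictly less if it is pending. The mode never exceeds the level of the behavior. Hence a scheduler is correct if no job is ever pending at its deadline.

EDF-VD is specified by virtual deadlines $0<D_i^1\le\dots\le D_i^{L_i}\le D_i$. In mode $m$ it runs the pending job with the least $r+D_i^m$, breaking ties by a fixed order of the tasks.

### 2.3 Demand Bound Functions

At most $\eta_i(e)=\max\{0,\lfloor (e-D_i)/T_i\rfloor+1\}$ windows of $\tau_i$ fit in an interval of length $e$ [15]. Define

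$$U=\max_m\sum_{L_i\ge m}\frac{C_i^m}{T_i},\qquad \lambda=\max_m\ \sup_{e>0}\ \frac1e\sum_{L_i\ge m}C_i^m\eta_i(e).$$

Letting $e\to\infty$ shows that $U\le\lambda$.

## 3. Background: Limits of the Existing DBF Based Tests

The single-mode (SM) test [3] bounds the demand in the $e$ time units after a switch to mode $m$. The multi-mode (MM) test [5] bounds the demand from the preceding switch onward. The combined test of [5] tolerates an SM violation at length $e$ only if the MM condition holds for every interval that ends $e$ units after the switch to mode $m$. All three assume worst-case carry-over at the start of the interval.

**Proposition 1.** *For every $M\ge29$ there is an implicit-deadline system with $\mathrm{OPT}=O(1/M)$ that all three tests reject at unit speed, for every choice of virtual deadlines.*

*Proof.* Take six tasks of criticality $M$, with all budgets equal to 1 and $D_i=T_i=T=\lfloor (M-1)/4\rfloor$. Plain EDF is correct at speed $6/T$.

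Let $m\ge3$ and suppose $D_i^m-D_i^{m-2}\le1$. The SM function then charges $\tau_i$ one unit in an interval of length 2. The MM function charges it at least one unit in an interval of length 3 whose second switch is at time 1. This is the demand of the carry-over job released at $1-D_i^{m-2}$ [5, Appendix A.1].

If four tasks satisfy the supposition, both conditions fail. Acceptance therefore requires $\sum_i(D_i^m-D_i^{m-2})>3$. Summing over odd $m$ gives $6T>3\lfloor (M-1)/2\rfloor$, which is false. ∎

## 4. All-Mode DBF Based Test for MC Task Systems

### 4.1 The all-mode dbf

A *mode pattern* $S$ of length $e>0$ is a sequence $0=S_1\le\dots\le S_{M+1}=e$. Write $\mu(t)=m$ for $t\in[S_m,S_{m+1})$.

A set of releases is *forced* by $S$ if it respects the separations and every release $r$ of $\tau_i$ satisfies $0\le r\le S_{L_i+1}-D_i$. The *weight* of such a release is $C_i^{\mu(r)}$. With $C_i^0=0$, the largest weight of a forced set is

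$$dbf_{AM}(\tau,S)=\sum_i\sum_{a=1}^{L_i}(C_i^a-C_i^{a-1})\,\eta_i(S_{L_i+1}-S_a).\tag{1}$$

Indeed, a release pays the increment $C_i^a-C_i^{a-1}$ exactly when $r\ge S_a$. Releasing as late as possible maximizes the number of such releases for all $a$ at once.

Let $\Lambda=\sup_S dbf_{AM}(\tau,S)/e$.

**Lemma 1.** $\lambda\le\Lambda\le\mathrm{OPT}$.

*Proof.* Patterns that stay in one mode give the first inequality.

For the second, present a forced set to a correct scheduler, with each requirement equal to the weight. Consider a job of $\tau_i$ with deadline $d$. Since $d\le S_{L_i+1}$, the jobs released before $d$ form a behavior of level at most $L_i$. The scheduler cannot distinguish the two behaviors before $d$, so it completes the job by $d$. It thus executes the whole weight by time $e$. ∎

### 4.2 A scheduler matching the dbf

Suppose we know a bound $B\ge\Lambda$, and normalize it to $B=1$. Put

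$$Q=\lceil\log_2M\rceil+1,\qquad R=\lfloor\log_2Q\rfloor+3.$$

Let $P_i$ be the power of two, possibly fractional, with $2P_i\le D_i<4P_i$. Tasks with the same value $P$ form a *class*, whose *frames* are the intervals $[jP,(j+1)P)$. The scheduler follows four rules.

1. Each job is assigned to the first frame of its class that starts at or after its release. This frame lies in its window.
2. A frame serves its jobs one after another, in order of decreasing criticality.
3. Whenever the work done by a frame reaches one of the *thresholds* $2^jP/Q$, $0\le j<R$, the frame sleeps for time $P/(2R)$.
4. The processor serves the shortest current frame that is awake and has a pending job.

If a frame runs again after a sleep, the jobs it served earlier have survived that sleep. Their work can then be charged to a forced set in a stretched mode pattern.

**Lemma 2.** *This scheduler is correct at speed $(32R+5)B$.*

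The proof is in Appendix A.1.

### 4.3 Computing the bound

**Lemma 3.** *A number $B$ with $\Lambda\le B\le1621\Lambda$ can be computed in polynomial time.*

The proof is in Appendix A.2. Lemmas 1–3 together give the following.

**Theorem 1.** *For constrained-deadline systems, a deterministic polynomial-time algorithm outputs a speed $s$ and an online scheduler correct at that speed, where*

$$\mathrm{OPT}\le s\le1621(32R+5)\,\mathrm{OPT}=O(\log\log M)\cdot\mathrm{OPT}.$$

## 5. Constant-Factor Test for Implicit-Deadline Task Systems

**Theorem 2.** *For implicit-deadline systems with any number of levels, a deterministic polynomial-time algorithm outputs a speed $s$ and an online scheduler correct at that speed, where $\mathrm{OPT}\le s\le2358\,\mathrm{OPT}$.*

We give a procedure for systems with $U\le1$. It either builds a scheduler that is correct at speed 1179, or establishes that none is correct at speed 1.

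Each job is served in two phases. The first follows a fixed timetable and disposes of all jobs except those of logarithmically many tasks. The second serves these by a winning strategy in a small game.

### 5.1 Blocks and frames

Let $N$ be the least power of two with $N\ge\max\{n,M,16\}$. Let $K$ be the power of two with $\log_2N\le K<2\log_2N$.

*Block* $z$ consists of the tasks with $N^{4z}\le T_i<N^{4z+4}$. It divides time into *ticks* of length $q_z=N^{4z-3}$. At the start of each tick, the block *grants* amounts of work to pending jobs whose windows contain that tick. The processor executes the grants, giving priority to lower blocks. A grant expires at the end of its tick.

**Lemma 4.** *Suppose every block $z$ grants at most $588q_z$ per tick. At speed 1179, every grant is delivered in full unless its job completes or is dropped.*

*Proof.* In a tick of block $z$, blocks $z$ and $z-1$ each execute at most $588q_z$.

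Tasks in still lower blocks have $T_i\le q_z/M$. Consider a part of the tick of length $x$ that is spent in mode $m$. There such a task executes at most $(x/T_i+2)C_i^m$, so together they execute at most $x+2q_z/M$. Summing over the at most $M$ parts gives $3q_z$.

An undelivered grant would keep the processor busy on these blocks for the entire tick, with total work below $1179q_z$. This is impossible. ∎

From now on we fix one block and measure time and work in its ticks, so $N^3\le T_i<N^7$. Let $P_i$ now be the power of two with $T_i/8\le P_i<T_i/4$, and define classes and frames as before. Each job is assigned the first two frames that start at or after its release. Both lie in its window.

Put $b_i=P_i/K$. This is a power of two, and $b_i\ge N^2/4\ge\max\{K,8\}$. In every mode $m$, the tasks of the block satisfy

$$\sum_{L_i\ge m}C_i^m/b_i\le8K.\tag{2}$$

### 5.2 The first frame

**Lemma 5.** *In polynomial time one can find a rule that grants at most 500 per tick and has the following property. If grants are delivered, every job still pending after its first frame has received at least $25b_i$.*

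*Proof.* Choose offsets $\varphi_i\in\{0,\dots,P_i/2-1\}$. Call $\tau_i$ *eligible* at $(t,m)$ if $L_i\ge m$ and

$$0\le(t\bmod P_i)-\varphi_i<KC_i^m/50.$$

If tick $t$ starts in mode $m$, grant $50/K$ to each pending job that is in its first frame and whose task is eligible.

A pending job has received less than $C_i^m$. By induction on the ticks, it is therefore eligible in every tick from its offset onward. If it stays pending, it receives at least $(P_i/2)(50/K)=25b_i$.

Let $X_{t,m}$ count the eligible tasks. For independent uniform offsets,

$$\mathbb E X_{t,m}\le\sum_{L_i\ge m}\Big(\frac{C_i^m}{25b_i}+\frac2{P_i}\Big)\le\frac{8K}{25}+1\le K.$$

Hence $\mathbb E\,2^{X_{t,m}}\le\exp(K)\le4^K$. By periodicity only $t<\max_iP_i$ matters, which leaves at most $N^8\le2^{8K}$ pairs $(t,m)$. Thus $\mathbb E\sum_{t,m}2^{X_{t,m}}\le2^{10K}$.

Fix the offsets one at a time without increasing the conditional expectation of this sum. Each conditional expectation is a sum of polynomially many explicit products. At the end $X_{t,m}\le10K$ for every pair, so the grants in a tick total at most 500. ∎

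Call $\tau_i$ *heavy* in mode $m$ if $L_i\ge m$ and $C_i^m>25b_i$. A job that is pending at the start of its second frame belongs to a heavy task. By (2), fewer than $K$ tasks are heavy in any mode.

### 5.3 The second frame

Recording the exact progress of $K$ jobs could take $\Theta(K^2)$ bits, whereas a polynomial state space allows only $O(K)$. We therefore limit the total precision.

For an integer $v\ge0$, let $\pi_i(v)$ be the least integer $p\ge0$ such that $v$ is a multiple of $b_i/2^p$. A vector $y$ of nonnegative integers is *coarse* if $\sum_i\pi_i(y_i)\le27K$.

The game is played by Scheduler and Adversary. A position consists of the time modulo $\max_iP_i$, a mode $m$, a set $A$ of *open* tasks, and a coarse vector $(y_i)_{i\in A}$. Play starts at time 0 with $m=1$ and $A=\emptyset$. Each tick proceeds as follows.

1. Scheduler replaces $y$ by a coarse vector $y'$ with $\sum_i(y_i'-y_i)^+\le88$.
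2. Adversary chooses the next mode $m'\in\{m,\dots,M\}$.
3. Every open task with $L_i<m'$ or $25b_i+y_i'\ge C_i^{m'}$ is *closed*, that is, removed from $A$.
4. Time advances. Scheduler loses if the frame of an open task ends now. Otherwise, every task that is heavy in mode $m'$ and whose frame begins now is opened with $y_i=0$.

Scheduler wins by never losing. In every reachable position, the open tasks satisfy

$$L_i\ge m,\qquad 25b_i+y_i<C_i^m.\tag{3}$$

**Lemma 6.** *The game can be solved in polynomial time. If Scheduler wins in every block, the resulting strategies give a scheduler that is correct at speed 1179.*

*Proof.* Consider only positions that satisfy (3), and fix the time and the mode. There are at most $2^K$ sets $A$ and at most $2^{28K}$ vectors of precisions $\pi_i$. Given these, (2) bounds the number of vectors $y$ by

$$\prod_{i\in A}2^{\pi_i}C_i^m/b_i\le2^{27K}2^{8K}.$$

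The same count covers the moves, since $y_i'\le y_i+88<C_i^m-b_i$. The game therefore has size $N^{O(1)}$. Repeatedly deleting the positions from which Adversary can force a loss, or a move to a deleted position, decides the winner. If Scheduler wins, it also yields a strategy table.

At run time, follow this table, taking $m'$ to be the true mode at the end of the tick. Grant $(y_i'-y_i)^+$ to the pending job of $\tau_i$ that is in its second frame, if there is one. Together with Lemma 5 this makes at most 588 per tick, so Lemma 4 applies.

If a job is pending when its second frame begins, its task is opened. While it stays pending it has received at least $25b_i+y_i$, so its task cannot be closed. The task is closed by the end of the frame. Hence the job has completed or been dropped by then. ∎

It remains to show that Scheduler wins whenever any online scheduler succeeds. The next lemma lets coarse vectors follow an arbitrary schedule.

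**Lemma 7.** *Suppose every task opened in a frame carries, until that frame ends, a continuous nondecreasing quantity $x_i$ that starts at 0. Suppose these quantities increase by at most 8 in total per tick, and their course during each tick is known before Scheduler moves. Then Scheduler can play legally so that, after each of its moves, $y_i>x_i-24b_i$ for every open task.*

The proof is in Appendix A.3.

**Lemma 8.** *If some online scheduler $\mathcal A$ is correct at speed 1, then Scheduler wins.*

*Proof.* Scheduler simulates $\mathcal A$, using eight units of simulated time per tick. Whenever $\tau_i$ is opened, it releases a simulated job of $\tau_i$. Since $8P_i\ge T_i=D_i$, these releases are legal, and each deadline falls by the end of the frame.

The requirement of the job is left unspecified while the task is open. If the task is closed in mode $m'$, the requirement is fixed at $C_i^{\min(m',L_i)}$. Let $x_i$ be the work that $\mathcal A$ has given this job, and play as in Lemma 7.

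At the start of a tick, Lemma 7 and (3) give $x_i+8<y_i+25b_i<C_i^m$ for every open task. Its job cannot complete in this tick, whatever requirement is fixed later. So the simulation is consistent, and the tick can be simulated before Scheduler moves.

Suppose $\tau_i$ is still open when its frame ends in mode $m'$. Stop all releases, and give the job of each open task $\tau_j$ the requirement $C_j^{m'}$. This behavior has level at most $m'\le L_i$. In it, $\mathcal A$ misses a deadline of $\tau_i$, which is a contradiction. ∎

*Proof of Theorem 2.* Lemmas 5, 6 and 8 give the promised procedure. Apply it with all budgets divided by $\sigma=U,2U,4U,\dots$ until it succeeds. Since $\sum_iC_i^{L_i}/T_i\le MU$, plain EDF is correct at speed $MU$, so there are at most $\lceil\log_2M\rceil+1$ trials.

At the first success, either $\sigma=U\le\mathrm{OPT}$, or the previous failure shows $\sigma/2\le\mathrm{OPT}$. Output $s=1179\sigma$. ∎

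## 6. Virtual Deadline Assignment

We now determine what virtual deadlines alone can achieve. Let $k=\lceil\sqrt M\rceil$ and set

$$D_i^m=D_i\left(1-\frac{L_i-m}{4M}-\frac14\sqrt{\frac{\min\{L_i-m,\,k\}}{k}}\right).\tag{4}$$

The linear term returns some slack to every job at every mode switch. The square-root term moves a job back faster as the mode approaches its criticality.

**Theorem 3.** *For every constrained-deadline system, EDF-VD with the virtual deadlines (4) is correct at speed $621\lceil\sqrt M\rceil\lambda\le621\lceil\sqrt M\rceil\,\mathrm{OPT}$.*

The proof is in Appendix A.4.

Call a scheduler *event-driven* if it runs one job at a time, never idles while a job is pending, and preempts only at releases and mode switches. EDF-VD is event-driven for all virtual deadlines.

**Theorem 4.** *For every $M$ there is an implicit-deadline system with $\mathrm{OPT}\le4$ for which no event-driven scheduler is correct at a speed below $\lfloor\sqrt M\rfloor$.*

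*Proof.* Let $X=\lfloor\sqrt M\rfloor$. Task $\tau_0$ has criticality $M$, and its period and all its budgets equal $X$. For $1\le m\le M$, task $\tau_m$ has criticality $m$, period 1 and $C_m^m=1$. Its lower budgets equal $1/(2M)$.

To see that $\mathrm{OPT}\le4$, serve $\tau_0$ at rate 1 and each other task at rate $1/M$. In mode $m$, give $\tau_m$ an extra rate 2. If a job of $\tau_m$ is pending halfway through its window, the mode has reached $m$. In the second half it therefore completes or is dropped.

Now let $s<X$. Release a long job of $\tau_0$ at time 0 with requirement $X$. For each $m$, release a job of $\tau_m$ at time $(m-1)/s$ with requirement 1. If the long job does not start before $M/s>X$, it misses its deadline.

Otherwise it starts at some time $t\in[(m-1)/s,\,m/s)$, when the job of $\tau_m$ is pending. Cancel all later releases, so that the behavior has level at most $m$. The long job causes no mode switch, so it runs without interruption for time $X/s>1$. The job of $\tau_m$ misses its deadline. ∎

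Thus EDF-VD has the best possible worst-case order among event-driven schedulers. The guarantees of Theorems 1 and 2 require leaving that class.

## 7. Conclusions

Against the best online uniprocessor scheduler, the existing dbf tests lose a factor $\Omega(M)$ in the worst case. Exact analysis and optimal tuning of EDF-VD would reduce the loss to $\Theta(\sqrt M)$ and no further. Schedulers that may idle and use timers reduce it in polynomial time to $O(\log\log M)$ for constrained deadlines, and to a constant for implicit deadlines.

We have not obtained a constant factor for constrained deadlines. There, a job cannot be released in every frame, so the simulation of Lemma 8 does not apply. Our constants and the degree of the polynomial in Theorem 2 are also too large for direct use, and we report no experiments. Reducing them is a natural next step.

## A. Appendix: Proofs

### A.1 Proof of Lemma 2

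Suppose a frame of length $P$ runs a job in mode $m$. By rule 2, every job it has served so far has criticality at least $m$, and so has received at most $C_i^m$. These jobs belong to distinct tasks with $D_i<4P$. Since $\lambda\le1$, no frame ever does more than $4P$ work.

Suppose a frame $F$ of length $P$ ends with a pending job. It sleeps for at most $P/2$ in total. So at speed $s$, the frames contained in $F$, including $F$ itself, do at least $sP/2$ work. We bound this work from above.

Move the origin to the start of $F$, and let $S$ be the pattern of the actual modes during $F$. For a frame $F'\subseteq F$ of length $P'$, let $w(F')$ be its work and put $\delta'=P'/(2R)$. Call $F'$ *chargeable* if $w(F')>P'/Q$ or if no mode switch occurs in its interior.

We claim that a chargeable frame has a time $t$ with $[t,t+\delta')\subseteq F'$ and a set $W$ of its jobs such that

$$S_{L_i+1}\ge t+\delta'\ \text{ for each job in }W,\qquad\sum_W C_i^{\mu(t)}\ge w(F')/2.\tag{5}$$

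If there is no interior switch, take the start of $F'$ and all the jobs it serves. Otherwise take the largest threshold below $w(F')$. It is at least $w(F')/2$, because $2^RP'/Q>4P'$. Let $t$ be the time this threshold is reached, and let $W$ be the jobs served until then. The frame runs again after sleeping for $\delta'$, so the first paragraph gives (5).

Stretch $S$ by the factor $\gamma=8R$. For every chargeable frame, release its jobs in $W$ at time $\gamma t$. Since $\gamma\delta'=4P'>D_i$, each such job has its deadline by $\gamma S_{L_i+1}$.

The separations also hold. Each interval $[t,t+\delta')$ lies in the original window of its job. So the times $t<t'$ of two jobs of $\tau_i$ satisfy $t'-t\ge T_i-D_i+\delta'$, and hence $\gamma(t'-t)\ge T_i$.

These releases are therefore forced by a pattern of length $\gamma P$. By (5) and $\Lambda\le1$, the chargeable frames do at most $2\gamma P=16RP$ work.

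Every other frame does at most $P'/Q$ work. The at most $Q$ classes with $P'>P/2^Q$ contribute at most $P$ in this way. Each shorter class has fewer than $M$ frames with an interior switch, so these classes contribute at most $M\cdot2P/2^Q\le P$.

Thus $sP/2\le(16R+2)P$, which fails for $s=32R+5$. ∎

### A.2 Proof of Lemma 3

Regard each pair $(i,a)$ in (1) as an *item* with weight $C_i^a-C_i^{a-1}$ and *lifetime* $[S_a,S_{L_i+1})$. Let $g(S)$ be the weight of the items whose lifetime has length at least $D_i$, and put $\Lambda_1=\sup_Sg(S)/e$. Since $\mathbf 1[x\ge D_i]\le\eta_i(x)\le\mathbf 1[x\ge D_i]+x/T_i$,

$$\max\{U,\Lambda_1\}\le\Lambda\le U+\Lambda_1.\tag{6}$$

For integers $0\le u\le v\le M+1$, define $F_0(u,v)=0$ and

$$F_h(u,v)=\max_{u\le u'\le v'\le v}\big\{F_{h-1}(u,u')+F_{h-1}(u',v')+F_{h-1}(v',v)+W_h(u,u',v',v)\big\}.$$

Here $W_h$ is the weight of the items with $u<a\le u'$, $v'\le L_i<v$ and $D_i\le3^h$.

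Let $\Lambda'$ be the maximum of $F_h(0,M+1)/3^h$ over $3^h\le18MD_{\max}$. It is computable in polynomial time. We show that $\Lambda_1/540\le\Lambda'\le3\Lambda_1$. By (6), $B=U+540\Lambda'$ then proves the lemma.

The recurrence for $F_h(0,M+1)$ maximizes over nondecreasing labelings of the integers $0,\dots,3^h$, with end labels 0 and $M+1$. Consider the ternary tree of subintervals of $[0,3^h]$. A node *counts* the item $(i,a)$ when:

- its length is at least $D_i$;
- its left label is below $a$ and its right label is above $L_i$; and
- both ends of its middle third have labels in $[a,L_i]$.

*Upper bound.* Two nodes with disjoint interiors cannot both satisfy the second condition. Neither can a proper descendant of a node that counts the item. So each item is counted at most once.

Build a pattern that spends three time units in mode $m$ for each integer labeled $m$, for $1\le m\le M$. Its length is at most $3^{h+1}$. An item counted at a node of length $3^j$ has a lifetime of length at least $3^j\ge D_i$. Hence $\Lambda'\le3\Lambda_1$.

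*Lower bound.* Take $S$ with $g(S)>0$. Capping the time spent in each mode at $D_{\max}$ preserves $g(S)$, so we may assume $1\le e\le MD_{\max}$.

Call a length $x$ *good* if $0.4\cdot3^j\le x\le0.8\cdot3^j$ for some $j\ge1$. For every $x\ge1$, either $x$ or $2x$ is good. So in $S$ or in $2S$, items of weight at least $g(S)/2$ have good lifetime lengths that are at least their $D_i$. Let $e'\le2e$ be the length of that pattern, and choose $h$ with $e'\le3^{h-1}<3e'$.

Shift the pattern by a uniformly random amount in $(0,3^{h-1})$. Label each integer with its mode, using 0 before the pattern and $M+1$ after it.

Consider one of these items, with lifetime length $x\in[0.4\ell,0.8\ell]$, where $\ell=3^j$. Then $j\le h-1$, so the start of its lifetime is uniform modulo $\ell$. The item is counted if its lifetime lies inside a node of length $\ell$ and covers that node's middle third. This has probability

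$$\min\{x-\ell/3,\ \ell-x\}/\ell\ge1/15.$$

Hence $F_h(0,M+1)\ge g(S)/30$. Since $3^h<18e$, we obtain $\Lambda'\ge g(S)/(540e)$. ∎

### A.3 Proof of Lemma 7

Internally, Scheduler follows each opened task until its frame ends, even if the task is closed earlier. Its moves are the restrictions of its internal vector to the open tasks.

**Groups.** When a frame of a class begins, sort the opened tasks by decreasing criticality. Cut the list into groups of capacities $1,2,4,\dots$, where only the last group may be incomplete. Write $n_G\le K$ for the capacity of group $G$.

If $G$ contains an open task, all $n_G-1$ tasks in the earlier groups of its class are still heavy. So at all times

$$\sum_{G\text{ contains an open task}}n_G\le2K.\tag{7}$$

**Following one group.** Fix a group $G$ with common value $b_i=b$. We maintain targets $z_i$, initially 0, and *reserves* $\rho_i=b+z_i-x_i$. We proceed in rounds. Between rounds the reserves will be positive and satisfy

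$$\sum_{i\in G}1/\rho_i\le n_G/b.\tag{8}$$

At the start of a round, choose a task $i$ with the least reserve $\rho$. Let $g$ be the largest power of two not exceeding $\min\{\rho,b\}$. By (8), $g\ge b/n_G\ge1$.

The round lasts until $\sum_{j\in G}x_j$ has grown by $g/4$. In proportion to this growth, raise $z_i$ to the least multiple of $g$ that exceeds its old value by at least $g$. The raise is less than $2g$, so the targets grow at most eight times as fast as the total of the $x_j$.

To check (8), account for the raise first. It lowers the sum by at least $1/\rho-1/(\rho+g)\ge g/(2\rho^2)$. The growth of the $x_j$ then increases the sum by at most

$$\frac{g/4}{\rho\cdot(3\rho/4)}=\frac{g}{3\rho^2}.$$

So (8) is preserved.

Between rounds, $z_i$ is either 0 or a multiple of the value $g$ from its last round. If that $g$ was less than $b$, the reserve was below $2g$ before that round, and it is now below $4g$. In all cases $\pi_i(z_i)\le4b/\rho_i$. By (8), these precisions sum to at most $4n_G$.

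At any instant, let $\bar z$ be $z$ rounded down to multiples of $b/n_G$. It is at least the value of $z$ at the start of the current round, and differs from that value in at most one coordinate. A round uses up less than any reserve. Therefore

$$\sum_{i\in G}\pi_i(\bar z_i)\le4n_G+\log_2n_G\le5n_G,\qquad x_i<\bar z_i+b.\tag{9}$$

**Following one class.** Whenever the total of the $x_i$ in the current frame of a class reaches a multiple of $b$, take a *snapshot* of $\bar z$ over the whole class. The first snapshot is 0. By (9), each $x_i$ is always less than its latest snapshot value plus $2b$.

The difference between two consecutive snapshots is a *batch*. It is a nonnegative integer vector. Rounding affects at most one coordinate per group, so the entries of a batch sum to at most $8b+\sum_Gb/n_G\le10b$.

**Serving the classes.** Scheduler adds the batches to $y$ by unit increments. It makes 88 increments per tick, or fewer if no work remains. All batches arising in a tick are known beforehand. Classes with smaller $b$ have preemptive priority. Within a class, batches are served in order, each one coordinate by coordinate. Unfinished batches are discarded when their frame ends.

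The batches that have been started but not finished form a stack, with $b$ decreasing toward the top. Frames are nested, so discarding removes a top segment of the stack.

When a batch with parameter $b'$ is started, consider the batch directly beneath it, if there is one. Round down to a multiple of $b'$ the amount which that batch has added to its current coordinate. The loss is less than $b'$ and is made up when that batch resumes.

Consider the classes with parameter at most $b$, and $\ell$ consecutive ticks before which they have no outstanding work. A class with parameter $b'$ whose $x_i$ grow by $X$ in total issues at most $X/b'+1$ batches. Each batch creates at most $11b'$ work, including the rounding loss it causes. The work created for these classes is thus at most

$$11(8\ell+2b)=88\ell+22b.$$

They receive 88 units in every tick that ends with work outstanding. So their outstanding work after a move never exceeds $22b$. It follows that $y_i>x_i-24b_i$.

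**Coarseness.** In each class, every coordinate of $y$ agrees with one of two consecutive snapshots, except possibly the current coordinate of a batch on the stack. By (7) and (9), the precisions of both snapshots, summed over all open tasks, total at most $20K$.

Let the stack have parameters $b^{(1)}>\dots>b^{(r)}$, and put $b^{(r+1)}=1$. The current coordinate of the $j$th batch equals its old snapshot value plus a multiple of $b^{(j+1)}$. This adds at most $\log_2(b^{(j)}/b^{(j+1)})$ to its precision. These terms telescope to $\log_2b^{(1)}\le7K$. The total precision is at most $27K$, so every move is legal. ∎

### A.4 Proof of Theorem 3

Normalize $\lambda=1$. The *slack* of a pending job at time $t$ in mode $m$ is $r+D_i^m-t$. By (4), it starts at no less than $D_i/2$. It falls at unit rate, and jumps up by at least $D_i/(4M)$ for each level that the mode rises. We show that it always exceeds $D_i/(4k)$.

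Suppose this first fails at time $t_2$, for a job with relative deadline $D$. Put $\theta=D/(2k)$, and let $t_1$ be the last earlier time at which this job has slack at least $\theta$. Throughout $[t_1,t_2)$ the processor runs jobs with slack at most $\theta$.

If the mode rises by $j$ between $t_1$ and $t_2$, then $k^2\ge M$ gives

$$t_2-t_1\ge\frac\theta2+\frac{jD}{4M}\ge\frac\theta2\Big(1+\frac jk\Big).$$

The $j+1$ modes involved split into at most $1+j/k$ ranges of at most $k$ consecutive modes. Hence there is an interval $I=[t,t+\theta/2)\subseteq[t_1,t_2)$ that starts in some mode $m_0$ and stays below mode $m_0+k$. The processor does $621k\theta/2>310k\theta$ work in $I$.

We bound that work from above. For each job that runs in $I$, let $m$ be the last mode in which it does so. Its work is at most $C_i^p$ for every $p$ with $m\le p\le L_i$. We *charge* the job to a pair $(p,\Delta)$, with such a $p$ and with $\Delta\ge\max\{D_i,\theta\}$.

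The windows of the jobs charged to one pair lie in an interval of length $3\Delta$. Since $\lambda=1$, their total work is at most $3\Delta$.

Every job that runs in $I$ has slack above $D_i/(4k)$ and at most $\theta$ when it runs, so $D_i<4k\theta$. Apply the first case that fits.

**(C1)** If $D_i\le3\theta$, charge $(m,3\theta)$. The total is at most $9k\theta$.

**(C2)** If $m=m_0$, charge $(m_0,4k\theta)$. The total is at most $12k\theta$.

**(C3)** If $L_i\ge m_0+k$, charge $(m_0+k,4k\theta)$. The total is at most $12k\theta$.

**(C4)** Otherwise put $u=m-m_0$ and $v=L_i-m_0$, so that $1\le u\le v<k$. A job with $D_i>3\theta$ released in $I$ would have slack above $\theta$ for the rest of $I$. So this job was already pending at $t$, with positive slack. It later runs in mode $m$ with slack at most $\theta$. By (4),

$$\frac{3\theta}2\ge D_i^m-D_i^{m_0}\ge\frac{D_i(\sqrt v-\sqrt{v-u})}{4\sqrt k}\ge\frac{D_iu}{8\sqrt{kv}}.$$

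Thus $D_i\le12\theta\sqrt{kv}/u$.

If $[u,v]$ contains a power of two, let $q$ be the largest one. Then $v<2q$, and we charge $(m_0+q,\,17\theta\sqrt{kq})$. If it contains none, then $v<2u$, and we charge $(m_0+u,\,17\theta\sqrt{k/u})$. The total for this case is at most

$$51\theta\Big(\sum_{h\ge0:\,2^h<k}\sqrt{k2^h}+\sum_{u=1}^{k-1}\sqrt{k/u}\Big)\le51\theta(3.42k+2k)<277k\theta.$$

The four cases sum to at most $310k\theta$, a contradiction. So every pending job has positive slack, and none is pending at its deadline. ∎
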